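# A lower bound for the approximation of matrices from a few rounds of matrix–vector products

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound for algorithms that approximate a complex $m\times n$ matrix $A$ from at most $2k+p$ products of $A$ or $A^*$ with vectors, requested adaptively in $r$ rounds. Suppose that $1\le p\le k$ and $N=\min\{m,n\}\ge 8k$. For every such algorithm there is a matrix on which, with probability at least $9/10$, the Frobenius error is at least $c\,2^{-r}\sqrt{k/p}$ times that of the best rank-$k$ approximation. If also $p\le k/(2r)$, then the spectral error is at least $c\,r^{-1}2^{-r}(\sqrt{kN}/p)\,\sigma_{k+1}$. Here $c>0$ is an absolute constant, the output may have any rank, and the condition number of $A$ is unrestricted.

For fixed $r\ge2$ and for $p\ge2$, both bounds match the basic randomized SVD up to constant factors. Consequently, for $n\times n$ matrices with $n\ge 8k$ and a fixed number $r\ge2$ of rounds, the accuracy $\mathcal O(\sqrt n)\,\sigma_{k+1}$ obtained by Woolfe, Liberty, Rokhlin, and Tygert takes $2k+\Theta(\sqrt k)$ products.

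*Keywords:* Lower bound; Randomized; Low rank; Oversampling; Adaptivity; SVD

## 1. Introduction

Randomized algorithms for low-rank approximation learn about a matrix by applying it and its adjoint to a few vectors. Recovering a general matrix of rank $k$ in this way takes $2k$ products [8], and common algorithms use only slightly more. This paper determines how much accuracy a small number of extra products can buy when all products are requested in a bounded number of batches.

We use two measures of accuracy. An approximation $Z$ to an $m\times n$ matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ has *spectral factor* $\beta$ if $\|A-Z\|\le\beta\,\sigma_{k+1}$. It has *Frobenius factor* $\beta$ if $\|A-Z\|_F\le\beta\,\Delta_k$, where $\Delta_k^2=\sum_{j>k}\sigma_j^2$.

Woolfe, Liberty, Rokhlin, and Tygert [14, Section 5.2] apply $A$ and $A^*$ to $l$ vectors each, drawn from subsampled randomized Fourier transforms. They prove a spectral factor of order $\sqrt{\max\{m,n\}}$ when $l$ is of order $k^2$. Their other scheme applies $A^*$ to $l$ such vectors and then reads $k$ columns of $A$. It succeeded in their experiments with $l=k+8$, and they left open why so little oversampling should suffice.

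For their transform, $l$ must in the worst case be at least of order $k\log k$ [9, 12]. That obstruction disappears for other test matrices [9, 15]. It therefore does not settle whether some choice of vectors, with some processing of the answers, attains the accuracy of [14] from $2k+\mathcal O(1)$ products.

We show that no method with a bounded number of rounds does so. Suppose that $1\le p\le k$ and $N=\min\{m,n\}\ge8k$, and allow $2k+p$ products in $r$ rounds, each round depending arbitrarily on the earlier answers. Then the Frobenius factor is, in the worst case, at least
$$c\,\cosh^{r}\!\Big(\frac{\ln(1+k/p)}{2r}\Big)\ \ge\ \frac{c}{2^{r}}\sqrt{\frac kp}. \tag{1}$$
If also $p\le k/(2r)$, then the spectral factor is, in the worst case, at least
$$\frac{c}{r\,2^{r}}\cdot\frac{\sqrt{kN}}{p}. \tag{2}$$
For $p\ge2$, the randomized SVD attains factors of order $\sqrt{k/p}$ and $\sqrt{kN}/p$ in two rounds [9]. In these ranges it is thus optimal, up to a constant, among all algorithms with any fixed number $r\ge2$ of rounds. The class includes both schemes of [14], block Krylov methods, and adaptive selection of rows and columns. The bound (1) also shows that, for fixed $p$, a bounded Frobenius factor requires at least on the order of $\log^2k$ rounds.

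The closest earlier results are those of Witten and Candès [13] in the spectral norm and of Epperly and Webber [6] in the Frobenius norm. They find the worst-case error of specific formulas (the randomized SVD and, in [6], the Nyström approximations) with test matrices drawn independently of $A$. Lower bounds for arbitrary adaptive algorithms appear in [1–3, 10, 11, 17]. To our knowledge, these count products only up to constant or logarithmic factors, and so do not resolve the dependence on $p$. The bounds (1) and (2) resolve it for every fixed $r\ge2$, with no restriction on the vectors or on the reconstruction.

As in [6, 13], our hard matrices have a very large gap after the $k$th singular value. We also separate the first $k$ singular values from each other by very large gaps. This forces an algorithm to uncover the singular vectors in order. A potential function then shows that the losses in the successive rounds multiply, so that each round saves at most a constant factor. The gaps come from a compactness argument, and we give no bound on their size.

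The paper is organized as follows. Section 2 fixes notation and defines the algorithms under study. Section 3 gathers background facts. Section 4 analyzes an idealized model of the interaction between an algorithm and the singular vectors. Section 5 constructs the hard matrices and proves the main theorem. Section 6 lists what remains open.

## 2. Notation

This section fixes our conventions.

All matrices are complex, and may have no rows or no columns. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A *Gaussian matrix* has independent standard complex normal entries. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

The *deficiency* of a matrix is its number of rows minus its rank. For a matrix $B$ with $k$ columns, $\lambda(B)$ is the least eigenvalue of $B^*B$, and
$$\Phi(B)=1+\operatorname{tr}(B^*B)^{-1},$$
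with $\Phi(B)=\infty$ when $\lambda(B)=0$.

For $x\ge1$ we set
$$\Gamma_r(x)=\cosh^{2r}\!\Big(\frac{\ln x}{2r}\Big).$$
This is increasing in $x$, and $\Gamma_1(x)=(1+x)^2/(4x)$. For $s\ge0$ we have $e^s/2\le\cosh s\le e^s$ and $\ln\cosh s\ge\frac13\min\{s,s^2\}$. Hence
$$4^{-r}x\le\Gamma_r(x)\le x,\qquad \ln\Gamma_r(x)\ge\min\Big\{\frac{\ln x}{3},\frac{\ln^2x}{6r}\Big\}. \tag{3}$$
Since $\ln\cosh$ is convex,
$$\Gamma_1(x_1)\cdots\Gamma_1(x_r)\ge\Gamma_r(x_1\cdots x_r). \tag{4}$$

An *$r$-round algorithm with $2k+p$ products* first draws a random seed. In each round it chooses two lists of vectors, and receives $Ax$ for each $x$ in the first list and $A^*y$ for each $y$ in the second. The lists, including their lengths, are Borel functions of the seed and the answers of earlier rounds. Their total length over all rounds is at most $2k+p$. The output $Z$ is any Borel function of the seed and the answers. Arithmetic is exact, and its cost is ignored.

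We write $P_i$ and $Q_i$ for the orthogonal projectors onto the spans of the vectors $x$ and $y$, respectively, used in the first $i$ rounds. In particular, $P_0=Q_0=0$.

## 3. Preliminaries

This section records facts about Gaussian matrices, the known upper bounds, and a continuity property of adaptive measurements.

### 3.1. Gaussian matrices

The first lemma gives the standard bounds on extreme singular values; see [4, 5].

**Lemma 3.1.** *For each $\delta>0$ there is a number $C_\delta$ with the following property. If $l\ge k$ and $G$ is an $l\times k$ Gaussian matrix, then, with probability at least $1-\delta$,*
$$\frac{l-k+1}{C_\delta\sqrt l}\le\sigma_k(G)\le\sigma_1(G)\le C_\delta\sqrt l.$$

The next lemma says that a Gaussian vector is rarely much shorter than its standard deviation, whatever its mean.

**Lemma 3.2.** *Suppose that $\xi$ is a complex affine image of a Gaussian vector, and that $v=\mathbf E\|\xi-\mathbf E\xi\|^2>0$. Then $\mathbf P\{\|\xi\|^2\le\delta v\}\le e\delta$ for all $\delta>0$.*

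**Proof.** Let $v_1,v_2,\dots$ be the eigenvalues of the covariance. For $s>0$,
$$\mathbf E\,e^{-s\|\xi\|^2}\le\prod_j(1+sv_j)^{-1}\le(sv)^{-1}.$$
Apply the Markov inequality with $s=1/(\delta v)$. □

Adaptive products leave the unexplored part of a Gaussian matrix Gaussian. This standard fact follows from unitary invariance by induction on the number of products; compare [3].

**Lemma 3.3.** *Suppose that an algorithm with a fixed seed is run on a Gaussian matrix $E$. Then, conditionally on the answers, $E$ is distributed as a fixed matrix plus $(I-Q_r)E'(I-P_r)$, where $E'$ is Gaussian.*

### 3.2. The randomized SVD

The upper bounds that we will match are due to Halko, Martinsson, and Tropp [9].

**Lemma 3.4.** *Suppose that $2\le p\le k$ and $N=\min\{m,n\}\ge8k$. Then there is a two-round algorithm with $2k+p$ products whose output has rank at most $k$ and, for every $A$, with probability at least $9/10$, has Frobenius factor $C\sqrt{k/p}$ and spectral factor $C\sqrt{kN}/p$.*

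**Proof.** Let $l=k+\lfloor p/2\rfloor$, and let $\Omega$ be an $n\times l$ Gaussian matrix. Let the columns of $W$ be an orthonormal basis for the range of $A\Omega$, and set $Z=W(W^*A)$. By [9, Theorem 9.1], in either norm,
$$\|A-Z\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^{+}\|^2.$$
Here $\Sigma_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_N)$, and $\Omega_1,\Omega_2$ are independent Gaussian matrices of sizes $k\times l$ and $(N-k)\times l$.

Lemma 3.1 gives the spectral bound. In the Frobenius norm the right side has mean $(1+k/(l-k))\Delta_k^2$, and the Markov inequality applies. Truncating $Z$ to rank $k$ replaces a factor $\beta$ by at most $2\beta+1$. □

### 3.3. Adaptive linear measurements

Consider a procedure that reads $d$ real linear functionals of a vector $w\in\mathbb R^D$, each functional being a Borel function of the values read before it. Let $z(w)\in\mathbb R^d$ be the list of values. Let $M(z)$ be the $d\times D$ matrix of the functionals used when the values are $z$. The procedure ends with a Borel output $\kappa(z)$. We assume that $(M(z),\kappa(z))$ always lies in a fixed compact set $\mathcal K$.

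The procedure may be discontinuous. The following lemma says that averaging over a sufficiently rich family of inputs restores continuity. It rests on the familiar principle that adaptivity does not change a likelihood.

**Lemma 3.5.** *Suppose that $F:\mathbb R^a\times\mathbb R^b\to\mathbb R^D$ is smooth, and that $h$ is a continuous function on $\mathbb R^a\times\mathcal K$ with compact support. Suppose further that $M\,\partial_\vartheta F(\vartheta,0)$ has rank $d$ at every point $(\vartheta,M,\kappa)$ of that support.*

*Then the function*
$$\mathcal I(t)=\int h\big(\vartheta,M(z),\kappa(z)\big)\Big|_{z=z(F(\vartheta,t))}\,d\vartheta$$
*is continuous at $t=0$.*

**Proof.** The case $d=0$ is trivial. Otherwise, by compactness, the rank condition persists on the support of $h$ for small $t$. For such $t$, define
$$\rho(z,M,\kappa,t)=\int_{\{\vartheta:\ MF(\vartheta,t)=z\}}\frac{h(\vartheta,M,\kappa)}{J(\vartheta,M,t)}.$$
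The integral is with respect to surface measure, and $J$ is the $d$-dimensional volume spanned by the rows of $M\,\partial_\vartheta F$.

A partition of unity and the implicit function theorem write $\rho$ as a finite sum of integrals over $\mathbb R^{a-d}$ of jointly continuous, compactly supported functions. Thus $\rho$ is continuous and vanishes for $z$ outside a bounded set. It follows that $\rho(\cdot,t)\to\rho(\cdot,0)$ uniformly.

Now apply the coarea formula [7, Section 3.2] to $\mathcal I(t)$, one functional at a time. The first functional is fixed, so its value is a smooth function of $\vartheta$. On each level set of that value the second functional is fixed, and so on. At each stage, the rank condition makes the integrand vanish wherever the next gradient along the level set vanishes. By Gram–Schmidt, the product of the lengths of these $d$ gradients is $J$. Therefore
$$\mathcal I(t)=\int_{\mathbb R^d}\rho\big(z,M(z),\kappa(z),t\big)\,dz,$$
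and uniform convergence completes the proof. □

## 4. Mathematical apparatus

This section introduces the potential function and uses it to analyze the idealized model. Throughout, $1\le p\le k$.

### 4.1. A potential function

Let $B$ be any matrix and $q$ a positive integer. Append to $B$ a Gaussian matrix $G$ with $q$ columns, and let $\Pi$ be the orthogonal projector onto the kernel of $(B\,|\,G)$. We define $\theta_q(B)$ to be the expectation of the last diagonal entry of $\Pi$.

That entry is the maximum of $|z_{\rm last}|^2$ over vectors $z$ in the kernel with $\|z\|\le1$. By symmetry, $q\,\theta_q(B)$ is the expected trace of the last $q\times q$ block of $\Pi$. If $B$ has no rows, then $\theta_q(B)=1$.

The following lemma describes how $\theta_q$ responds to new rows and columns.

**Lemma 4.1.** *Suppose that $q\ge1$ and $b\ge0$ are integers. Then:*

1. *$\theta_q(B)$ is unchanged when $B$ is multiplied on the left by a unitary matrix, does not increase when rows are added to $B$, and is nondecreasing in $q$.*
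2. *If $G'$ is Gaussian with $b$ columns, then $\mathbf E\,\theta_q\big((B\,|\,G')\big)=\theta_{q+b}(B)$.*
3. *If $B$ consists of $b$ zero rows and a matrix $B^-$, then $(q+b)\,\theta_{q+b}(B)=q\,\theta_q(B^-)$.*
4. *If $B$ has deficiency at least $b$, then*
$$\theta_{q+b}(B)\le\frac{q(q+2b)}{(q+b)^2}\,\theta_{q+2b}(B). \tag{5}$$

**Proof.** Unitary invariance is inherited from $G$. Adding a row shrinks the kernel. When a column is inserted, each old kernel vector remains in the kernel after insertion of a zero. This proves Property 1. Property 2 is immediate from the definition.

For Property 3, let $G$ have $q+b$ columns, and write
$$(B\,|\,G)=\begin{pmatrix}0&G_0\\ B^-&G_1\end{pmatrix}. \tag{6}$$
Almost surely the kernel of $G_0$ has dimension $q$. Let the columns of $W$ be an orthonormal basis for it. Given $G_0$, the matrix $G_1W$ is Gaussian. The map $(x,y)\mapsto(x,Wy)$ is an isometry from the kernel of $(B^-\,|\,G_1W)$ onto the kernel of (6), and it preserves the norm of the second component. Summing the squares of these norms over an orthonormal basis and taking expectations gives Property 3.

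For Property 4, a unitary transformation puts $B$ in the form required by Property 3. Then
$$\theta_{q+b}(B)=\frac{q}{q+b}\,\theta_q(B^-)\le\frac{q}{q+b}\,\theta_{q+b}(B^-)=\frac{q}{q+b}\cdot\frac{q+2b}{q+b}\,\theta_{q+2b}(B).\qquad\square$$

The next two lemmas show that a small potential forces a nearly square matrix to have small singular values.

**Lemma 4.2.** *Suppose that $B$ has $k$ columns and at most $k+p$ rows. Then $1/\Phi(B)\le2\,\theta_{2p}(B)$.*

**Proof.** We may assume that $B$ has rank $k$. After a unitary transformation, it consists of $b\le p$ zero rows and an invertible matrix $B^-$. Let $g$ be a Gaussian vector. Lemma 4.1 and the Jensen inequality give
$$\theta_{2p}(B)=\frac{2p-b}{2p}\,\theta_{2p-b}(B^-)\ge\frac12\,\theta_1(B^-)=\frac12\,\mathbf E\,\frac1{1+\|(B^-)^{-1}g\|^2}\ge\frac1{2\Phi(B)}.\qquad\square$$

**Lemma 4.3.** *Suppose that $1\le d\le k$, that $B$ has $k-d$ columns and deficiency at least $2p$, and that $G$ is Gaussian with $d$ columns and as many rows as $B$.*

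*Then there is a function $\zeta\ge0$ of $B$ and $G$, with*
$$\mathbf E\,\zeta=2(d+2p)\,\theta_{d+2p}(B),$$
*such that $\lambda(B')\le\zeta$ for every matrix $B'$ with at most $k+p$ rows obtained by adding rows to $(B\,|\,G)$. The added rows may depend on $G$.*

**Proof.** After a unitary transformation, $(B\,|\,G)$ has the form (6), where $G_0$ has $2p$ rows. Let $\Pi$ project onto the kernel of $(B^-\,|\,G_1)$, and set
$$\zeta=\frac1p\,\big\|(0\,|\,G_0)\,\Pi\big\|_F^2.$$
Since $G_0$ is independent of $\Pi$, we have $\mathbf E\zeta=2d\,\theta_d(B^-)$. Property 3 of Lemma 4.1 turns this into the stated value.

Apart from $(0\,|\,G_0)$, the matrix $B'$ has at most $k-p$ rows. These annihilate $p$ orthonormal vectors $z_1,\dots,z_p$, which lie in the range of $\Pi$. Hence $p\,\lambda(B')\le\sum_j\|B'z_j\|^2\le p\,\zeta$. □

### 4.2. Admissible configurations

A *configuration* is a tuple $(U,V,P_1,Q_1,\dots,P_r,Q_r)$. Here $U$ and $V$ are $n\times k$ matrices, $(P_i)$ and $(Q_i)$ are nondecreasing sequences of orthogonal projectors on $\mathbb C^n$, and
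$$\operatorname{rank}P_r+\operatorname{rank}Q_r\le2k+p.$$
Let $U_j$ and $V_j$ consist of the first $j$ columns of $U$ and $V$. For $1\le i\le r$ and $0\le j<k$, the *state* $\mathcal S_{i,j}$ is the tuple $(U_j,V_j,P_1,Q_1,\dots,P_i,Q_i)$. We call it *regular* if $V_j^*$ is injective on the range of $P_{i-1}$ and $U_j^*$ is injective on the range of $Q_{i-1}$. The regular states form an open set.

A random configuration is *admissible* if it has the following property for all such $i$ and $j$: conditionally on $\mathcal S_{i,j}$, on the event that this state is regular, the last $k-j$ columns of $U$ and of $V$ form two independent Gaussian matrices. Informally, if the first $j$ columns already separate all vectors used before round $i$, then round $i$ is chosen in ignorance of the other columns.

Fix an admissible configuration. Choose nested orthonormal bases $X_i$ and $Y_i$ for the ranges of $P_i$ and $Q_i$, as Borel functions of the projectors up to index $i$. Put
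$$B_{i,j}=X_i^*V_j,\qquad \tilde B_{i,j}=Y_i^*U_j.$$
Let $j_i$ be the least $j$ for which both matrices have deficiency zero, or $k$ if there is none. Then $0=j_0\le j_1\le\dots\le j_r\le k$.

Let $\mathcal G_i$ be the $\sigma$-field generated by $j_{i-1}$, by the first $j_{i-1}$ columns of $U$ and $V$, and by $P_1,Q_1,\dots,P_i,Q_i$. These $\sigma$-fields increase with $i$. For $j<k$, the event $\{j_{i-1}=j\}$ is determined by $\mathcal S_{i,j}$ and implies its regularity. Hence, given $\mathcal G_i$, the columns of $U$ and $V$ after the first $j_{i-1}$ are independent and Gaussian.

Of the two families $B_{i,\cdot}$ and $\tilde B_{i,\cdot}$, call *active* the one with the greater deficiency at $j=j_{i-1}$, choosing the first in case of a tie. Let $b_i$ be that deficiency. Almost surely, each new Gaussian column lowers a positive deficiency by exactly one. Thus $j_i=\min\{k,j_{i-1}+b_i\}$, which is $\mathcal G_i$-measurable. Moreover, for $j_{i-1}\le j\le j_i$, the active matrix with $j$ columns has deficiency at least $j_i-j$.

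Finally, set
$$q(j)=2(k+p-j),\qquad \Theta_{i,j}=\theta_{q(j)}(B_{i,j})\;\theta_{q(j)}(\tilde B_{i,j}).$$
The following lemma, the core of the argument, says that $\Theta$ must shrink as columns are uncovered.

**Lemma 4.4.** *Suppose that $\tau\in\{1,\dots,r\}$ is a stopping time for $(\mathcal G_i)$, and that $j^*$ is a $\mathcal G_\tau$-measurable integer with $j_{\tau-1}\le j^*\le j_\tau$. Then*
$$\mathbf E\Big[\Theta_{\tau,j^*}\;\Gamma_r\Big(\frac{q(0)}{q(j^*)}\Big)\Big]\le1. \tag{7}$$

**Proof.** We first treat one round. Write $j=j_{i-1}$, and let $j'$ be $\mathcal G_i$-measurable with $j\le j'\le j_i$. Put $b=j'-j$ and $q=q(j')$, so that $q(j)=q+2b$. By Property 2 of Lemma 4.1 and conditional independence,
$$\mathbf E[\Theta_{i,j'}\mid\mathcal G_i]=\theta_{q+b}(B_{i,j})\,\theta_{q+b}(\tilde B_{i,j}).$$
Apply (5) to the active factor and monotonicity in $q$ to the other. Then delete the rows added in round $i$, which cannot decrease either factor. Since $(q+b)^2/(q(q+2b))=\Gamma_1(q(j)/q(j'))$, we obtain
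$$\Gamma_1\Big(\frac{q(j)}{q(j')}\Big)\,\mathbf E[\Theta_{i,j'}\mid\mathcal G_i]\le\Theta_{i-1,j}. \tag{8}$$

Now let $j_i'=j_i$ for $i<\tau$ and $j_i'=j^*$ for $i\ge\tau$, and define
$$R_i=\Theta_{\min\{i,\tau\},\,j_i'}\ \prod_{h=1}^i\Gamma_1\Big(\frac{q(j'_{h-1})}{q(j'_h)}\Big).$$
Then $R_0=1$, and $R_{i-1}$ is $\mathcal G_i$-measurable. On $\{\tau\ge i\}$, (8) gives $\mathbf E[R_i\mid\mathcal G_i]\le R_{i-1}$. On $\{\tau<i\}$ we have $R_i=R_{i-1}$. Hence $\mathbf ER_r\le1$, and (4) yields (7). □

We can now bound the singular values at the end of the last round.

**Lemma 4.5.** *Suppose that the configuration is admissible, and let $B=B_{r,k}$ and $\tilde B=\tilde B_{r,k}$. Then*
$$\mathbf E\,\frac1{\Phi(B)\,\Phi(\tilde B)}\le\frac4{\Gamma_r(1+k/p)}. \tag{9}$$
*If also $k\ge2rp$, then*
$$\mathbf E\,\min\Big\{\frac{\lambda(B)}{\Phi(\tilde B)},\frac{\lambda(\tilde B)}{\Phi(B)}\Big\}\le\frac{24\,rp}{\Gamma_r\big(\frac{k+p}{(2r+1)p}\big)}. \tag{10}$$

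**Proof.** Let $\mathcal E$ be the event that $B$ and $\tilde B$ both have rank $k$. Both integrands vanish outside $\mathcal E$. On $\mathcal E$, each matrix has between $k$ and $k+p$ rows, and $j_r=k$.

On $\mathcal E$, Lemma 4.2 bounds the integrand in (9) by $4\Theta_{r,k}$. So (9) follows from (7) with $\tau=r$ and $j^*=j_r$.

For (10), put $k_0=k-2rp$. Let $\mathcal E'$ be the event that some $i$ satisfies
$$j_i-2p\ge\max\{j_{i-1},k_0\}.$$
On $\mathcal E$, the quantity $\max\{j_i,k_0\}$ rises by $2rp$ in $r$ steps, so $\mathcal E\subset\mathcal E'$. On $\mathcal E'$, let $\tau$ be the first such $i$ and let $j^*=j_\tau-2p$. Elsewhere let $\tau=r$ and $j^*=j_r$. These choices satisfy the hypotheses of Lemma 4.4, and $\mathcal E'\in\mathcal G_\tau$.

Work on $\mathcal E'$, and write $d=k-j^*$ and $q^*=q(j^*)=2(d+p)$. Then $2p\le d\le2rp$, so
$$d+2p\le q^*\le2(2r+1)p\le6rp. \tag{11}$$
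Condition on $\mathcal G_\tau$ and on the first $j^*$ columns of $U$ and $V$. The last $d$ columns remain independent and Gaussian. Suppose that $B_{\tau,j^*}$ is active; the other case is symmetric. Its deficiency is at least $2p$. On $\mathcal E$, Lemmas 4.3, 4.2, and 4.1 give
$$\lambda(B)\le\zeta,\qquad \frac1{\Phi(\tilde B)}\le2\,\theta_{2p}(\tilde B)\le2\,\theta_{2p}(\tilde B_{\tau,k}).$$

Under the conditioning, $\zeta$ depends only on the last $d$ columns of $V$, and $\theta_{2p}(\tilde B_{\tau,k})$ only on those of $U$. They are therefore independent. By Lemma 4.3, Lemma 4.1, and (11), their conditional means are at most $2q^*\theta_{q^*}(B_{\tau,j^*})$ and $\theta_{q^*}(\tilde B_{\tau,j^*})$, respectively.

Hence the left side of (10) is at most $24\,rp\;\mathbf E[\mathbf 1_{\mathcal E'}\Theta_{\tau,j^*}]$. On $\mathcal E'$ we have $q(0)/q^*\ge(k+p)/((2r+1)p)$, so (7) yields (10). □

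## 5. The lower bound

This section defines the hard matrices, shows that every algorithm run on them produces an admissible configuration in a limit, and deduces the main theorem. In Sections 5.1 and 5.2 we assume $m=n\ge8k$ and $1\le p\le k$, and we fix an $r$-round algorithm with $2k+p$ products.

### 5.1. The hard matrices

Let $U$, $V$, and $E$ be Gaussian matrices of sizes $n\times k$, $n\times k$, and $n\times n$, independent of each other and of the seed. Denote the columns of $U$ and $V$ by $u_j$ and $v_j$. For positive weights $t_1,\dots,t_{k+1}$, define
$$A=\sum_{j=1}^kt_j\,u_jv_j^*+t_{k+1}\,K^{1/2}EL^{1/2},\qquad K=I+kUU^*,\quad L=I+kVV^*. \tag{12}$$
Running the algorithm on $A$ produces an output $Z$ and a random configuration $(U,V,P_1,Q_1,\dots,P_r,Q_r)$. For any configuration, set
$$H=k^{-1}I+V^*P_rV,\qquad \tilde H=k^{-1}I+U^*Q_rU,$$
$$F_1=(1+\operatorname{tr}H^{-1})(1+\operatorname{tr}\tilde H^{-1}),$$
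$$F_2=\max\big\{\|H^{-1}\|(1+\operatorname{tr}\tilde H^{-1}),\ \|\tilde H^{-1}\|(1+\operatorname{tr}H^{-1})\big\}.$$
Both $F_1$ and $F_2$ are continuous functions of the configuration. The following lemma says that they bound the error from below, however $Z$ is computed.

**Lemma 5.1.** *Suppose that $t_{k+1}$ is sufficiently small in terms of $n$, $k$, and $t_1,\dots,t_k$. Then, with probability at least $0.95$,*
$$\|A-Z\|_F^2\ge c\,F_1\,\Delta_k^2\qquad\text{and}\qquad\|A-Z\|^2\ge c\,n\,F_2\,\sigma_{k+1}^2.$$

**Proof.** Write $\varepsilon=t_{k+1}$ and $\Sigma=\operatorname{diag}(t_1,\dots,t_k)$.

We first bound $\sigma_{k+1}$. The Hermitian matrices $K^{1/2}-I$ and $L^{1/2}-I$ have ranges inside those of $U$ and $V$. Hence $K^{1/2}EL^{1/2}=E+UD+D'V^*$ for matrices $D,D'$ that do not depend on the weights. It follows that
$$A=(U+\varepsilon D'\Sigma^{-1})\,\Sigma\,(V^*+\varepsilon\Sigma^{-1}D)+\varepsilon E-\varepsilon^2D'\Sigma^{-1}D.$$
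The first term has rank at most $k$. By Lemma 3.1, for small $\varepsilon$, with probability at least $0.98$,
$$\sigma_{k+1}^2\le C\varepsilon^2n,\qquad\Delta_k^2\le C\varepsilon^2n^2,\qquad U^*U\succeq cnI,\qquad V^*V\succeq cnI. \tag{13}$$

Next, condition on $U$, $V$, and the seed. Requesting $Ax$ or $A^*y$ is then equivalent to requesting $E(L^{1/2}x)$ or $E^*(K^{1/2}y)$. Let $\Pi$ and $\tilde\Pi$ project onto the orthogonal complements of the ranges of $L^{1/2}P_r$ and $K^{1/2}Q_r$. By Lemma 3.3, given also the answers, $A-Z$ is distributed as a fixed matrix plus $\varepsilon K^{1/2}\tilde\Pi E'\Pi L^{1/2}$. Put
$$S=L^{1/2}\Pi L^{1/2},\qquad\tilde S=K^{1/2}\tilde\Pi K^{1/2}.$$
The total variance of $A-Z$ is $\varepsilon^2\operatorname{tr}S\operatorname{tr}\tilde S$. For a unit leading eigenvector $w$ of $S$, the total variance of $(A-Z)w$ is $\varepsilon^2\|S\|\operatorname{tr}\tilde S$, and the symmetric statement holds for $\tilde S$. By Lemma 3.2, with probability at least $0.98$,
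$$\|A-Z\|_F^2\ge c\,\varepsilon^2\operatorname{tr}S\operatorname{tr}\tilde S,\qquad\|A-Z\|^2\ge c\,\varepsilon^2\max\big\{\|S\|\operatorname{tr}\tilde S,\ \|\tilde S\|\operatorname{tr}S\big\}. \tag{14}$$

It remains to compute $S$. It vanishes on the range of $P_r$. For $w$ orthogonal to that range,
$$w^*Sw=\min_{x\in\operatorname{range}P_r}\Big(\|w\|^2+\|x\|^2+k\|V^*(w+x)\|^2\Big)=\|w\|^2+w^*VH^{-1}V^*w.$$
Thus $S=(I-P_r)(I+VH^{-1}V^*)(I-P_r)$. Since $V^*P_rV\preceq H$ and $\operatorname{rank}P_r\le3k$, on the event (13) we have
$$\operatorname{tr}S\ge n-4k+\operatorname{tr}(H^{-1}V^*V)\ge cn\,(1+\operatorname{tr}H^{-1}),$$
$$\|S\|=1+\|H^{-1/2}V^*(I-P_r)VH^{-1/2}\|\ge\|H^{-1/2}V^*VH^{-1/2}\|\ge cn\,\|H^{-1}\|.$$
The same bounds hold for $\tilde S$ and $\tilde H$. Substituting them into (14) and using (13) proves the lemma. □

### 5.2. Separating the scales

The following lemma says that, in a regular state, much weaker terms of (12) are nearly invisible.

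**Lemma 5.2.** *Suppose that $1\le i\le r$ and $0\le j<k$, and fix positive $t_1,\dots,t_j$. Suppose further that $f$ is a continuous function of $\mathcal S_{i,j}$ with compact support in the regular states, and that $g$ is a bounded Borel function of the last $k-j$ columns of $U$ and $V$.*

*Then $\mathbf E[fg]-\mathbf Ef\;\mathbf Eg\to0$ as $t=(t_{j+1},\dots,t_{k+1})\to0$.*

**Proof.** If $j=0$, a state is regular only when no nonzero vector was used before round $i$. In that case $f$ depends on the seed alone, and the difference is zero. Assume from now on that $j\ge1$.

Fix the seed, the matrix $E$, and the last $k-j$ columns. Let $\mathcal I(t)$ be the expectation of $f$ over $\vartheta=(U_j,V_j)$. At $t=0$ the matrix $A$ depends only on $\vartheta$, so $\mathcal I(0)$ depends only on the seed. By dominated convergence, it suffices to prove that $\mathcal I$ is continuous at $0$.

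The rank of a projector is locally constant. Splitting $f$ into finitely many pieces, we may assume that $P=P_{i-1}$ and $Q=Q_{i-1}$ have fixed ranks $s$ and $s'$ on its support.

Regard the real and imaginary parts of the entries of the answers in the first $i-1$ rounds as linear functionals of $A$. Orthonormalize them in order, discarding dependent ones. When the ranks are $s$ and $s'$, this leaves $d=2(ns+ns'-ss')$ functionals, whose matrix $M$ satisfies
$$\ker M=\{W:\ WP=0,\ QW=0\}. \tag{15}$$
In that case let the output be $\kappa=(P_1,Q_1,\dots,P_i,Q_i)$. In all other cases, stop or extend the orthonormal list at $d$ functionals, and output an isolated symbol at which $f$ is defined to be zero.

This is a procedure of the kind described in Section 3.3. The compact set $\mathcal K$ consists of the pairs $(M,\kappa)$ in which $M$ has orthonormal rows and either (15) holds or $\kappa$ is the isolated symbol. The matrix $A$ is smooth in $(\vartheta,t)$. We take $h$ to be $f$ times the Gaussian density of $\vartheta$.

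We now check the rank condition of Lemma 3.5. At $t=0$, the range of $\partial_\vartheta A$ consists of all matrices of the form $U_jD+D'V_j^*$. Suppose that $W$ is orthogonal both to this range and to (15). Then
$$WV_j=0,\qquad U_j^*W=0,\qquad(I-Q)W(I-P)=0.$$
The first and third equations give $(I-Q)WPV_j=0$. By regularity, $PV_j$ has the same range as $P$, so $(I-Q)WP=0$. Therefore $W=QW$. Since $U_j^*$ is injective on the range of $Q$, the second equation gives $W=0$. Thus the rank condition holds, and Lemma 3.5 applies. □

Choosing the weights one after another makes this independence exact in a limit.

**Lemma 5.3.** *There is a sequence of weight vectors, each satisfying the hypothesis of Lemma 5.1, along which the configuration converges in distribution to an admissible configuration.*

**Proof.** For each pair $(i,j)$, choose a countable, uniformly dense family of the functions $f$ of Lemma 5.2. Choose likewise a countable, uniformly dense family of continuous, compactly supported functions $g$. Enumerate all resulting quadruples $(i,j,f,g)$.

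Given a positive integer $\nu$, choose $1=t_1\ge t_2\ge\dots\ge t_{k+1}>0$ successively. Once $t_1,\dots,t_j$ are fixed, with $j<k$, Lemma 5.2 lets us take $t_{j+1}$ so small that
$$|\mathbf E[fg]-\mathbf Ef\;\mathbf Eg|\le1/\nu$$
for those of the first $\nu$ quadruples with this $j$, whatever smaller weights follow. For $j=0$ the difference is always zero. Finally, take $t_{k+1}$ small enough for Lemma 5.1.

The distribution of $(U,V)$ does not depend on $\nu$, and the projectors range over a compact set. Hence a subsequence of the configurations converges in distribution. In the limit, $\mathbf E[fg]=\mathbf Ef\;\mathbf Eg$ for every quadruple, with $\mathbf Eg$ the Gaussian expectation. By density and the monotone class theorem, this extends to all bounded Borel $g$ and all bounded Borel $f$ vanishing outside the regular states. That is admissibility. □

### 5.3. The main theorem

We now combine Lemmas 4.5, 5.1, and 5.3.

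**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Suppose that $k,p,r,m,n$ are positive integers with $p\le k$ and $N=\min\{m,n\}\ge8k$.*

*Then, for every $r$-round algorithm with $2k+p$ products, there is a complex $m\times n$ matrix $A$ of rank $N$ on which, with probability at least $9/10$, the output $Z$ satisfies*
$$\|A-Z\|_F^2\ \ge\ c\;\Gamma_r\Big(1+\frac kp\Big)\,\Delta_k^2 \tag{16}$$
*and, provided that $k\ge2rp$, also*
$$\|A-Z\|^2\ \ge\ c\;\frac{N}{rp}\;\Gamma_r\Big(\frac{k+p}{(2r+1)p}\Big)\,\sigma_{k+1}^2. \tag{17}$$

**Proof.** Padding an $N\times N$ input with zeros, and keeping the corresponding block of $Z$, reduces the problem to $m=n=N$. When $k<2rp$, omit every statement below about $\gamma_2$, $F_2$, and (17). Put
$$\gamma_1=\frac{\Gamma_r(1+k/p)}{400},\qquad\gamma_2=\frac1{2400\,rp}\,\Gamma_r\Big(\frac{k+p}{(2r+1)p}\Big).$$
By (3), both numbers are at most $2k$.

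Consider the admissible limit of Lemma 5.3. By Lemma 4.5 and the Markov inequality, with probability at least $0.98$ the integrands in (9) and (10) are at most $1/\gamma_1$ and $1/\gamma_2$, respectively. On this event,
$$F_1\ge\gamma_1/4\qquad\text{and}\qquad F_2\ge\gamma_2/4.$$
Indeed, if $\lambda(B)$ and $\lambda(\tilde B)$ are both at least $1/k$, then $H\preceq2B^*B$ and $\tilde H\preceq2\tilde B^*\tilde B$, which gives both bounds. Otherwise $\|H^{-1}\|$ or $\|\tilde H^{-1}\|$ is at least $k/2$, and so are $F_1$ and $F_2$.

The set of configurations with $F_1>\gamma_1/5$ and $F_2>\gamma_2/5$ is open. By the portmanteau theorem, it has probability at least $0.97$ for some weight vector in the sequence. For these weights, Lemma 5.1 shows that (16) and (17) hold with probability at least $0.92$ over $A$ and the seed.

The matrix (12) has full rank almost surely. Averaging as in Yao's principle [16], we obtain a fixed $A$ of full rank for which the probability over the seed is at least $9/10$. □

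### 5.4. Numbers of products and rounds

Here we compare Theorem 5.4 with the upper bounds. An algorithm *guarantees* a factor if it attains that factor with probability at least $1/2$ on every $m\times n$ matrix. Throughout this subsection, $N\ge8k$.

Combining Theorem 5.4, (3), and Lemma 3.4 gives (1), (2), and the following corollary.

**Corollary 5.5.** *Suppose that $r\ge2$ and $2\le p\le k$. Then the best Frobenius factor guaranteed by an $r$-round algorithm with $2k+p$ products lies between $c\,2^{-r}\sqrt{k/p}$ and $C\sqrt{k/p}$. If also $p\le k/(2r)$, then the best spectral factor lies between $c\sqrt{kN}/(r2^rp)$ and $C\sqrt{kN}/p$.*

The next corollary gives the cost of the accuracy that [14] proves for square matrices.

**Corollary 5.6.** *Suppose that $\beta\ge1$, $p\ge1$, and an $r$-round algorithm with $2k+p$ products guarantees the spectral factor $\beta\sqrt N$. Then $p\ge c\sqrt k/(\beta\,r2^r)$. Conversely, for $k\ge2$, two rounds and $2k+\lceil\sqrt k\,\rceil$ products guarantee the spectral factor $C\sqrt N$.*

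**Proof.** The first claim is immediate if $p>k/(2r)$, and follows from (2) otherwise. The second is Lemma 3.4. □

The last corollary concerns constant oversampling when the number of rounds may grow.

**Corollary 5.7.** *Fix $p\ge1$ and $\beta\ge1$. There is a number $c'>0$, depending only on $p$ and $\beta$, such that the following holds for all sufficiently large $k$. An algorithm with $2k+p$ products needs at least $c'\ln^2k$ rounds to guarantee the Frobenius factor $\beta$, and at least $c'\ln^2k/\ln\ln k$ rounds to guarantee the spectral factor $\beta\sqrt N$.*

**Proof.** In the first case, (16) shows that $\ln\Gamma_r(1+k/p)$ is bounded, and the claim follows from (3).

In the second case we may assume $r\le\ln^2k$. For large $k$, we then have $k\ge2rp$, and the argument $x$ of $\Gamma_r$ in (17) is at least $\sqrt k$. By (17), $\ln\Gamma_r(x)\le\ln(\beta^2rp/c)=\mathcal O(\ln\ln k)$, and (3) again gives the claim. □

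**Remark 5.8.** With $l=k+8$, each scheme of [14] uses at most two rounds and $2k+22$ products, counting the six verification vectors. By (2), for large $k$ and $n\ge8k$, its worst-case spectral factor on $n\times n$ matrices is at least of order $\sqrt{kn}$. This remains true under any replacement of the Fourier transform, the column selection, or the reconstruction.

## 6. Conclusions and generalizations

For any fixed number $r\ge2$ of rounds, and in the ranges of Corollary 5.5, the dependence of the randomized SVD on its oversampling is optimal up to a constant factor. In particular, the success of $l=k+8$ in the experiments of [14] cannot be turned into a worst-case spectral factor $\mathcal O(\sqrt n)$, uniform in $k$, by any method with $2k+\mathcal O(1)$ products and a bounded number of rounds.

The argument leaves three questions open.

1. We do not show that the dependence on $r$ in (16) and (17) is optimal. The bound (16) is only of constant order once $r$ exceeds $\ln^2(1+k/p)$.
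2. The weights in (12) come from a limiting argument. It would be useful to know how large the ratio $\sigma_1/\sigma_{k+1}$ must be for the bounds to take effect.
3. The spectral bound requires $p\le k/(2r)$. We do not determine the best spectral factor for larger $p$.
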